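# MINIMIZATION BY SEPARABLE INTERPOLATION: ATTAINABLE AND UNATTAINABLE RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In one variable, values and first derivatives suffice for quadratically convergent minimization. We ask how much of this survives for $f(x)=\frac12x^TAx+\sum_{i=1}^n\phi_i(x_i)$, where $A$ is known, the $\phi_i$ are unknown, and an exact evaluation returns the gradient and the single number $f(x)$.

If $\phi_i\in C^{n+3}$, interpolation at $n+1$ points converges R-quadratically near a nondegenerate stationary point. For strongly convex $f\in C^\infty$ and $n\to\infty$, the best rate of any deterministic algorithm is $2+\Theta(1/n)$ if $A$ is diagonal, and $2+e^{-\Theta(n)}$ if no minor of $A$ vanishes. The order of differentiability needed for rate $2$ is $\log_2n+O(1)$ in the first case and $\Theta(n)$ in the second.

The bounds extend to evaluations that include higher derivatives. We prove the gain of order $1/n$ when these are of order at most four.

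## KEY WORDS

Unconstrained minimization, Separable interpolation, Convergence rates, Lower bounds.

## 1. Introduction

Suppose that a function of one variable is interpolated, together with its first $s-1$ derivatives, at the last $m+1$ iterates. Minimizing the interpolant gives rate $s$ for $m=1$, and rates tending to $s/2+\sqrt{s^2/4+1}$ as $m\to\infty$ (Tamir [8]).

Barzilai [1] derives the same rates in $R^n$ and recommends separable interpolants. His theorem assumes that certain coefficients remain bounded. They contain derivatives of an auxiliary curve through the iterates, and that curve changes at each step. It is therefore natural to ask which rates can actually be guaranteed.

We study this on the functions best suited to separable interpolation:

$$f(x)=\tfrac12x^TAx+\sum_{i=1}^n\phi_i(x_i),\tag{1}$$

where $A$ is known and symmetric. Throughout, $n\ge2$, $s\ge2$ and $\sigma=s-1$. An evaluation returns the derivatives of $f$ of orders $0,\dots,\sigma$. It reveals the derivatives of each $\phi_i$, but only the sum of their values.

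If the values are ignored, each $\phi_i'$ can be interpolated from its $D$ most recent data (Traub [9]). The resulting rate $p_D$ is the root $t>1$ of

$$t=\sum_{d=1}^Dt^{-\lambda_d},\qquad \lambda_d=\lfloor (d-1)/\sigma\rfloor .\tag{2}$$

It increases to $p_\infty=s$, and $p_D>1.8$ for $D\ge2s-1$. Brent, Winograd and Wolfe [2] showed that such one-dimensional data cannot give a rate above $s$. The question is how much one value, shared by $n$ coordinates, can add.

An *algorithm* is any deterministic rule that chooses each evaluation point $x^k$ from all earlier answers. Let $\omega_D(A)$ be the supremum of the $p$ for which some algorithm achieves

$$\liminf_{k\to\infty}\big(-\log\|x^k-x^*\|\big)^{1/k}\ge p$$

for every strongly convex $f$ of the form (1) with $\phi_i\in C^{D+1}$. Here $x^*$ is the minimizer. We prove the following, with $2s-1\le D\le\infty$.

- For every $A$, $\omega_\infty(A)$ is at least the root $t>s$ of $(t-s)(t+t^2+\dots+t^n)=1$.
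- If $A$ is diagonal, then $\omega_D(A)\le p_D+30s/n$. If also $s\le5$, then $\omega_D(A)\ge p_D+c/n$.
- If no minor of $A$ vanishes and $n$ is large, then $\omega_D(A)\le p_D+Ce^{-cn}$.

The positive constants in these statements depend at most on $s$.

## 2. Interpolation with a Shared Value

Let $x^*$ be a stationary point with nonsingular Hessian. For the analysis we take $x^*=0$. Fix $m\ge1$, put $L=\lfloor m/n\rfloor$ and $D=\sigma(m+1)+L$, and assume $\phi_i\in C^{D+1}$. Let $p$ be the positive root of the indicial equation

$$t^{m+1}=\sigma\sum_{j=0}^mt^j+\sum_{b=1}^Lt^{m-bn}.\tag{3}$$

Given a starting point $z\ne x^*$, set $z^0=\dots=z^m=z$ and $r_k=\exp(-\Lambda(p^k+1))$, where $\Lambda$ is determined by $r_m^2=\|\nabla f(z)\|$. We evaluate $f$ at

$$x^k=z^k+r_ky^k,\qquad y^k_i=\begin{cases}n&i\equiv k\pmod n,\\1&\text{otherwise.}\end{cases}$$

For $k\ge m$, take $T(x)=\frac12x^TAx+\sum T_i(x_i)$, with polynomials $T_i$ of degree at most $D$. We require $T$ to match

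- the derivatives of $f$ of orders $1,\dots,\sigma$ at $x^k,\dots,x^{k-m}$, and
- the values of $f$ at $x^k,\dots,x^{k-nL}$.

These are $nD+1$ linear conditions on $nD+1$ parameters. Let $z^{k+1}$ be the stationary point of $T$ within distance $r_k$ of $z^k$.

Throughout the paper, $o(1)$ tends to zero as $\Lambda\to\infty$, uniformly in $k$. We show inductively that $\|z^j\|\le e^{-\Lambda/2}r_j$ when $\Lambda$ is large. This holds for $j\le m$. Assume it for $j\le k$, so that $x^j=r_j(y^j+o(1))$. Note also that $r_{j+1}/r_j=o(1)$.

Let $T$ satisfy the conditions and put $E_i=\phi_i-T_i$. Then

$$E_i'=P_iq_i,\qquad P_i(t)=\prod_{j=k-m}^k(t-x_i^j)^\sigma,$$

where $q_i$ is a divided difference of $E_i'$. Hence $q_i^{(L)}$ is bounded in terms of $\phi_i^{(D+1)}$ alone. Write

$$q_i(t)=\sum_{e<L}\gamma_ec_{e,i}t^e+O(|t|^L),\qquad \gamma_e=\prod_{b=e+1}^Lr_{k-bn}.$$

The value conditions give

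$$\sum_i\int_{x_i^k}^{x_i^{k-l}}P_iq_i\,dt=0,\qquad l=1,\dots,nL.\tag{4}$$

Let $j=k-l$ and $bn<l\le(b+1)n$. Substitute $t=r_ju$ in (4) and divide by $\gamma_br_j^{b+\sigma(l+1)+1}\prod_{k-m\le j'<j}r_{j'}^\sigma$. The coefficient of $c_{e,i}$ becomes

$$(w_{l,e,i}+o(1))\,\frac{r_j^{e}\gamma_e}{r_j^b\gamma_b},\qquad w_{l,e,i}=\prod_{k-m\le j'<j}(-y_i^{j'})^\sigma\int_0^{y_i^j}u^{e+\sigma l}(u-y^j_i)^\sigma du .$$

The fraction is $o(1)$ for $e<b$, and at most $1$ for $b\le e\le L$. Thus the remainder contributes $O(1)$, and the matrix is bounded and block triangular up to $o(1)$.

Consider the diagonal block $e=b$. Divide column $i$ by $\prod_{j'=k-m}^k(y_i^{j'})^\sigma$, and remove from each row its nonzero beta integral and its sign. The entries become

$$(y_i^j)^{b+1}\prod_{j<j'\le k}(y_i^j/y_i^{j'})^\sigma .$$

Such an entry is at least $n$ if $i\equiv j\pmod n$, and lies in $(0,1]$ otherwise. After reordering, the block is strictly diagonally dominant. Only finitely many such blocks occur, so the whole matrix has a bounded inverse and $c_{e,i}=O(1)$.

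When all $\phi_i=0$ there is no remainder, and the same argument gives $\sum T_i=0$. The square interpolation system is therefore uniquely solvable.

For $|t|\le2r_k$ we now have $q_i(t)=O(\gamma_0)$. By (3),

$$|E_i'(t)|\le C\prod_{l=0}^mr_{k-l}^\sigma\prod_{b=1}^Lr_{k-bn}=Ce^{-\Lambda(D-1)}r_{k+1}.\tag{5}$$

On the same interval, the standard inequality for intermediate derivatives gives

$$\max|E_i''|\le C\big(r_k^{-1}\max|E_i'|+r_k^{D-1}\max|E_i^{(D+1)}|\big)=o(1).$$

So $\nabla^2T=\nabla^2f(0)+o(1)$ on the ball of radius $2r_k$. By (5), $T$ has exactly one stationary point there, and its norm is $O(e^{-\Lambda}r_{k+1})$. This completes the induction and proves

**Theorem 1.** *Let $m\ge1$, and let $f$ have the form (1) with $\phi_i\in C^{D+1}$, where $D=\sigma(m+1)+\lfloor m/n\rfloor$. Started close enough to a nondegenerate stationary point, the algorithm is well defined and has R-order at least the positive root of (3).* □

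For $m=n$ this root is exactly $s$. As $m\to\infty$ it increases to the root of

$$(t-s)(t+t^2+\dots+t^n)=1,\tag{6}$$

which exceeds $s+(s+1)^{-n-1}$.

**Remark.** For strongly convex $f$ the same rate is available globally. Run steepest descent with backtracking. From each iterate with $0<\|\nabla f\|<1$, start the local algorithm. Abandon it and resume the descent if a step is undefined or $\|\nabla f(x^k)\|^2>r_k$. Eventually a run is never abandoned, and any such run has rate at least $p$. Hence $\omega_\infty(A)$ is at least the root of (6).

## 3. A Faster Algorithm without Coupling

Let $A$ be diagonal, and absorb it into the $\phi_i$. The coordinates may now have different accuracies. We deliberately degrade one of them, so that it dominates the unexplained part of $f(x^k)-f(x^{k-1})$. A few steps later it has regained more than it lost.

Fix a finite $D\ge2s-1$, and put $p=p_D$ and $m=\lambda_D\ge2$. We use

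$$x_i^k=z_i^k+r_{k,i},\qquad r_{k,i}=\exp(-\Lambda(a_{k,i}+1)).$$

The exponents will satisfy $a_{k,i}=p^k$ for $k\le m$, and $a_{k+1,i}-a_{k,i}$ will be bounded below by a positive constant. The start is as in Section 2, and the induction hypothesis is $|z_i^j|\le e^{-\Lambda/2}r_{j,i}$. There are two kinds of step. In both, $z_i^{k+1}$ is the zero of $T_i'$ within $r_{k,i}$ of $z_i^k$.

In a *plain step*, $T_i'$ is the Hermite interpolant of $\phi_i'$ at the nodes $x_i^{k-\lambda_d}$, $d\le D$. On $|t|\le2r_{k,i}$ its error is $O(\prod_dr_{k-\lambda_d,i})$. The argument following (5) continues the induction if

$$a_{k+1,i}\le\sum_{d\le D}a_{k-\lambda_d,i}.\tag{7}$$

In an *assisted step*, we estimate $\phi_i(x_i^k)-\phi_i(x_i^{k-1})$ by subtracting from $f(x^k)-f(x^{k-1})$ the integrals of the plain interpolants of the other coordinates. The error of this estimate is $O(\nu)$, where

$$\nu=\max_{i'\ne i}\ r_{k-1,i'}^s\prod_{\sigma<d\le D}r_{k-\lambda_d,i'}.$$

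Let $T_i'$, of degree less than $D$, have this estimate as its integral from $x_i^{k-1}$ to $x_i^k$, and let it interpolate $\phi_i'$ at the first $D-1$ nodes.

Write $\phi_i'-T_i'=Pq$, where $P$ is the node polynomial and $q'=O(1)$. Between $x_i^k$ and $x_i^{k-1}$ the polynomial $P$ has constant sign, and its integral has modulus

$$J\asymp r_{k-1,i}^s\prod_{\sigma<d<D}r_{k-\lambda_d,i}.$$

Thus $T_i'$ exists, and $q=O(\nu/J)$ at some point of that interval. On $|t|\le2r_{k,i}$ it follows that

$$|\phi_i'-T_i'|\le C\Big(r_{k-1,i}\prod_{d<D}r_{k-\lambda_d,i}+\nu\, r_{k,i}^\sigma r_{k-1,i}^{-s}\Big).$$

This is $O(e^{-\Lambda(D-1)}r_{k+1,i})$, so that the induction continues, provided

$$a_{k+1,i}\le a_{k-1,i}+\sum_{d<D}a_{k-\lambda_d,i},\tag{8}$$

$$a_{k+1,i}\le\sigma a_{k,i}-sa_{k-1,i}+sa_{k-1,i'}+\sum_{\sigma<d\le D}a_{k-\lambda_d,i'}\quad\text{for all }i'\ne i.\tag{9}$$

To choose the exponents, consider the difference equation

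$$e_{l+1}=\sigma e_l-se_{l-1},\qquad e_{-1}=0,\quad e_0=-1.\tag{10}$$

| $s$ | $e_0,\dots,e_N$ |
|---|---|
| 2 | $-1,-1,1,3$ |
| 3 | $-1,-2,-1,4,11$ |
| 4 | $-1,-3,-5,-3,11,45$ |
| 5 | $-1,-4,-11,-24,-41,-44,29,336$ |

In each row, every sum $e_l+\dots+e_N$ is at least $1$.

Let $\eta>0$ be a small absolute constant and $\eta'=5^{-9}\eta$. Each coordinate carries a multiplier $\beta$, initially $1$, and ordinarily $a_{k,i}=\beta p^k$. During a *burst* starting at time $\kappa$ we set instead

$$a_{\kappa+l,i}=\beta p^\kappa(p^l+\eta e_l),\qquad 0\le l\le N,$$

and then replace $\beta$ by $(1+\eta')\beta$. The bursts occupy consecutive blocks of $N+1$ times, beginning at $m+1$, and visit the coordinates cyclically. The bursting coordinate thus has the least multiplier. For small $\eta$ the exponents increase as required.

We claim that outside its bursts each coordinate satisfies

$$\sum_{j=j_0}^ka_{j,i}\ge\beta\sum_{j=j_0}^kp^j\qquad(0\le j_0\le k),\tag{11}$$

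and that this also holds at the last time of a burst, with the new multiplier. Ordinary times preserve (11). At the end of a burst each sum has a surplus of at least $\eta\beta p^\kappa$ over the old right side. This surplus is at least $\eta'\beta\sum_{j\le\kappa+N}p^j$, because $1.8<p<5$ and $N\le7$. The claim follows.

The sums over $d$ in (7) and (8) are nonnegative combinations of sums of consecutive exponents ending at $k$. The sum in (9) is such a combination ending at $k-1$.

By (2) and (11), condition (7) holds whenever $k+1$ is an ordinary time or the first time of a burst. At the remaining times $k+1=\kappa+l$, $1\le l\le N$, we take assisted steps.

For (9), apply (11) to coordinate $i'$ at time $k-1$. The right side is then at least

$$\beta p^{k+1}+\eta\beta p^\kappa(\sigma e_{l-1}-se_{l-2})=a_{k+1,i}.$$

For (8), apply (11) to coordinate $i$ at time $\kappa-1$. The right side minus the left is at least $\beta(p^{k-1}-p^{k-m}-C\eta p^\kappa)$, with $C$ absolute. This is positive for small $\eta$, since $m\ge2$ and $k\ge\kappa$.

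Every multiplier grows by the factor $1+\eta'$ in at most $8n$ steps, so the rate is at least $p(1+\eta')^{1/(8n)}$. The Remark applies with $\max_ir_{k,i}$ in place of $r_k$. Letting $D\to\infty$ covers the smooth case, and we obtain

**Theorem 2.** *There is an absolute constant $c>0$ such that $\omega_D(A)\ge p_D+c/n$ whenever $A$ is diagonal, $2\le s\le5$ and $2s-1\le D\le\infty$. For finite $D$ the local algorithm interpolates at $\lceil D/\sigma\rceil$ points.* □

## 4. Invisible Perturbations

To bound the rate of an arbitrary algorithm, we repeatedly move the minimizer without changing the answers already given. A function is *invisible* at a point if its derivatives of orders $0,\dots,\sigma$ vanish there. The letter $K$ denotes bounds of the form $C^{k+1}$, where $C$ is independent of $k$, the points and the radii.

**Lemma 1.** *Let $0<\rho\le R\le1$ and $0\le\mu\le n$. Let $t_0,\dots,t_k,z$ be real, with $\delta_j=|t_j-z|>0$, and suppose that at most $\mu$ of the $\delta_j$ are less than $\rho$. Then there is $h\in C^\infty$ with the following properties.*

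*(a) The derivatives $h',\dots,h^{(\sigma)}$ vanish at every $t_j$, and $h(t_j)=0$ if $\delta_j\ge\rho$.*

*(b) $|h^{(l)}|\le C_lR^{1-l}$ everywhere, where $C_l$ depends only on $l$.*

*(c)* $\displaystyle|h'(z)|\ge K^{-1}(\rho/R)^{(s+1)\mu}\prod_j\min(1,\delta_j/R)^\sigma\prod_{\delta_j\ge\rho}\min(1,\delta_j/R).$

*(d) Put $\rho_1=\min(\rho,\delta_0,\dots,\delta_{k-1})$ and $\delta=\min(\rho_1,\delta_k)$. For $|t-z|\le\delta/K$,*

$$\frac{h''(t)}{h'(z)}=\frac{\sigma}{z-t_k}+O\Big(\frac K{\rho_1}+\frac{K|t-z|}{\delta^2}\Big).$$

*Proof.* By the pigeonhole principle there is $\rho'\in[4^{-\mu}\rho,\rho]$ with no $\delta_j$ in $[\rho'/4,\rho')$. Call $j$ inner if $\delta_j<\rho'/4$, and outer if $\rho'\le\delta_j<R$. Put

$$P=\prod_{\rm inner}\Big(\frac{t-t_j}R\Big)^\sigma,\qquad Q=\int_z^tP,\qquad W=\prod_{\rm outer}\Big(\frac{t-t_j}{z-t_j}\Big)^s.$$

Let $u$ be the Hermite interpolant of $1/W$ at $z$, taken once, and at the inner points, each taken $s$ times. Then $\Psi=Wu$ satisfies $\Psi(z)=1$. Moreover $\Psi-1$ vanishes to order $s$ at the inner points, and $\Psi$ does so at the outer ones.

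On the complex circle $|t-z|=\rho'/2$ we have $|1/W|\le K$. Cauchy's formula bounds the divided differences of $1/W$ of order $l\le s\mu$ by $K\rho^{-l}$. Newton's form of $u$ then gives $|\Psi|\le K$ inside that circle. On the disc $|t-z|\le2R$ it gives

$$|Q\Psi|\le R\,\Gamma,\qquad\Gamma=K(R/\rho)^{s\mu}\prod_{\rm outer}(R/\delta_j)^s.$$

Take $h=\chi((t-z)/R)\,Q\Psi/\Gamma$, where $\chi$ is a fixed smooth function equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Property (a) is immediate, and (b) follows from Cauchy's estimates.

For (c), use $h'(z)=P(z)/\Gamma$. At most $\mu$ outer points have $\delta_j<\rho$, and each of them has $\delta_j\ge4^{-\mu}\rho$.

For (d), we have $\Gamma h''=P'\Psi+2P\Psi'+Q\Psi''$ near $z$. There $\Psi'=O(K/\rho)$, $\Psi''=O(K/\rho^2)$ and $P=O(|P(z)|)$. Also

$$P'(t)/P(z)=\sigma\sum_{\rm inner}(z-t_j)^{-1}+O(|t-z|/\delta^2).$$

The terms with $j<k$ are $O(1/\rho_1)$, and so is $1/(z-t_k)$ if $k$ is not inner. This gives (d). □

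Now fix $2s-1\le D\le\infty$, and put $m=\lambda_D$ and

$$\varepsilon_\mu=4s(\mu+2)\,1.8^{-\mu}.$$

These numbers decrease, and their sum is less than $30s$.

Let radii $r_j\in(0,1)$ be given for all integers $j\le k$, with $r_{j+1}\le r_j^{p_D}$. Take $R=r_{k-m}$, or $R=R^D=1$ if $D=\infty$. A *piece of level $\mu$* is the function $R^Dh$, where $h$ comes from Lemma 1 with $\rho=\min(R,r_{k-\mu})$. Its derivative of order $l\le D+1$ is bounded by $C_l$. Its *slope* is its derivative at $z$.

**Lemma 2.** *Let $\mu\le M\le n$ and $r=r_k$. Suppose that $\delta_j\ge r_j$ for $j\ge k-M$, and $\delta_j\ge r_{j+1}$ for $j<k-M$. Let $r\le\delta\le\min(\delta_k,R)$. Then the piece of level $\mu$ exists, vanishes at $t_j$ for $j\le k-\mu$, and has slope of modulus at least*

$$K^{-1}r^{p_D+\varepsilon_\mu}\,(\delta/r).$$

*For $\mu=0$ this modulus is also at least $K^{-1}r^{p_D^2+\varepsilon_M}(\delta/r)^s$.*

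*Proof.* All $j\le k-\mu$ have $\delta_j\ge\rho$, so Lemma 1 applies. We use $r_{k-l}\ge r^{p_D^{-l}}$, and first suppose that $\delta_j\ge r_j$ for every $j$.

By (2), $R^D$ times the first product in (c) is at least $\prod_{d\le D}r_{k-\lambda_d}\ge r^{p_D}$. Since $\rho/R\ge r_{k-\mu}$, the power of $\rho/R$ and the second product together are at least

$$r_{k-\mu}^{(s+2)\mu}\prod_{j\le k-\mu}r_j\ge r^{((s+2)\mu+2.25)\,1.8^{-\mu}}.$$

The weaker hypothesis for $j<k-M$ costs a further factor no smaller than $\prod_{j<k-M}r_{j+1}^s\ge r^{2.25s\,1.8^{-M}}$. The last two exponents add up to at most $\varepsilon_\mu$.

For $\mu=0$, bound the second product below by $\prod_{l<m}r_{k-l}$ instead. Equation (2) gives $p_D\ge\sum_{l\le m}p_D^{-l}$, and hence $\sum_{l<m}p_D^{-l}\le p_D^2-p_D$.

Finally, the factors with $j=k$ may be estimated using $\delta$ in place of $r$. There are at least $\sigma$ of them, and $s$ when $\mu=0$. □

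## 5. Limits on the Rate

Fix an algorithm, a small $\tau>0$, and a positive definite $B$ for which $B-A$ is diagonal. Begin with

$$f(x)=\tfrac12(x-z)^TB(x-z),\qquad z=x^0+(1,\dots,1).$$

The letter $z$ always denotes the current minimizer. At *stage $k$* the points $x^0,\dots,x^k$ have been answered and the algorithm has named $x^{k+1}$. We add separable functions invisible at $x^0,\dots,x^k$, and then answer at $x^{k+1}$.

The functions added are sums of multiples of pieces in the separate coordinates, with $t_j=x_i^j$. For pieces of level $\mu$, invisibility imposes at most $\mu$ homogeneous linear equations on the coefficients. These say that the sum vanishes at the last $\mu$ points.

A coefficient is *admissible* if its modulus is at most $r_k^\tau$. Our radii will satisfy $r_k\le\exp(-\Lambda\,1.8^k)$ for $k\ge0$, so $Kr_k^{\tau/2}=o(1)$. Admissible multiples therefore realize every slope up to the bounds of Lemma 2, with $r^{2\tau}$ in place of $K^{-1}$.

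Each stage uses a bounded number of admissible multiples. Their total converges uniformly with each derivative of order $l\le D+1$, and its derivatives of orders two and three are $o(1)$. The limit is thus a strongly convex function of the form (1), with $\phi_i\in C^{D+1}$, that is consistent with all answers. Its minimizer is the limit of the points $z$.

Adding a function whose gradient at $z$ is $g$ moves the minimizer by

$$-\tilde H^{-1}g,\tag{12}$$

where $\tilde H=B+o(1)$ is the mean of the new Hessian along the move.

We also use a *selection rule*. Suppose that $n$ quantities depend on $t$ as $\alpha_i+t\beta_i(1+o(1))$. Then for some $t\in\{1/(n+1),2/(n+1),\dots,1\}$, each has modulus at least $|\beta_i|/(3n+3)$. Indeed, each $i$ excludes at most one of these $n+1$ values. In the constructions below, $c$ denotes positive constants independent of $k$ and $\Lambda$.

### Diagonal matrices

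Take $B=I$, so that $\tilde H$ is diagonal. Each coordinate has its own radii, with $r_{j,i}=\exp(-\Lambda p_D^j)$ for $j\le0$. We maintain $|x_i^j-z_i|\ge r_{j,i}$.

At stage $k$, for each $\mu=0,\dots,n-1$, scale the pieces of level $\mu$ to have slopes

$$w_{i,\mu}=r_{k,i}^{p_D+\varepsilon_\mu+2\tau}.$$

The coefficient vectors in $[-1,1]^n$ that give invisible sums form a section of the cube of codimension at most $\mu$. A vertex $\theta^\mu$ of this section has at least $n-\mu$ entries equal to $\pm1$. Let $\mu(i)$ be the largest $\mu$ with $|\theta_i^\mu|=1$. For each $\mu$, at most $\mu$ coordinates have $\mu(i)<\mu$. Therefore

$$\sum_i\varepsilon_{\mu(i)}\le\sum_\mu\varepsilon_\mu<30s.$$

Choose $u\in[0,1]^n$ such that

$$\Big|\sum_\mu u_\mu\theta_i^\mu w_{i,\mu}\Big|\ge\frac{w_{i,\mu(i)}}{4n}\qquad\text{for every }i.$$

This is possible because each inequality fails on a set of volume at most $1/(2n)$. Add $t$ times the corresponding combination. By (12) and the selection rule, some $t$ gives $|x_i^{k+1}-z_i|\ge c\,w_{i,\mu(i)}$ for every $i$. Define

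$$r_{k+1,i}=r_{k,i}^{p_D+\varepsilon_{\mu(i)}+3\tau}.$$

The distance just obtained exceeds $2r_{k+1,i}$. All later moves of $z_i$ total $O(r_{k+1,i}^{p_D})$, so the required inequalities persist.

By the inequality of the arithmetic and geometric means, each stage multiplies the geometric mean of the numbers $-\log r_{k,i}$ by at most $p_D+30s/n+3\tau$. Also $-\log\|x^k-x^*\|$ is at most the least of these numbers. Since $\tau$ is arbitrary, we have

**Theorem 3.** *If $A$ is diagonal and $2s-1\le D\le\infty$, then $\omega_D(A)\le p_D+30s/n$.* □

### Matrices with no vanishing minor

Almost every symmetric matrix is of this kind. Choose $B=A+\lambda I$ positive definite and with no vanishing minor. By Jacobi's identity, all minors of $H^{-1}$ are bounded away from zero when $H=B+o(1)$. Below, $H$ is the Hessian at the current minimizer.Choose $M_0=M_0(s)$ with $\varepsilon_{M_0}\le1/4$. Put $M=\lfloor n/(3M_0+2)\rfloor-1$, and assume that $n$ is so large that $M\ge M_0$. Let

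$$p=p_D+2\varepsilon_M,\qquad r_j=\exp(-\Lambda p^j),\qquad\tau=\varepsilon_M/(100s).$$

We maintain sets $X_j$ of at most $M_0$ coordinates such that

$$|x_i^j-z_i|\ge r_j\quad(i\notin X_j),\qquad|x_i^j-z_i|\ge r_{j+1}\quad(i\in X_j).\tag{13}$$

For $j\le0$, $X_j$ is empty. Call $i$ *$k$-regular* if it lies in none of $X_{k-M},\dots,X_k$. Lemma 2 applies to such coordinates, and at most $(M+1)M_0$ coordinates are not $k$-regular.

Write $r=r_k$ and $\bar r=r_{k+1}=r^p$. We arrange that stage $k$ starts in one of two situations.

**(F)** There are $M_0+1$ coordinates that are $k$-regular and satisfy $|x_i^k-z_i|\ge r^{3/4}(1-o(1))$.

**(N)** A sum $h^*$ of admissible multiples, invisible at $x^0,\dots,x^k$, has been prepared in Move 2 of the preceding stage. Its gradient $g$ at $z$ satisfies

$$\|g\|=O(r^{p-1/4-3\tau}),\qquad|(H^{-1}g)_i|\ge r^{p-\tau}\quad\text{for all }i.$$

Stage $0$ is in situation (F). We shall also verify that

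$$\text{all matrices }H,\tilde H\text{ occurring in stages }k-1\text{ and }k\text{ differ by }O(r_k^{0.4}).\tag{14}$$

*Move 1: leaving the new point.* In case (N), add a multiple $th^*$. The error due to (14) is $O(r^{0.4}\|g\|)=o(r^{p-\tau})$. The selection rule therefore gives $|x_i^{k+1}-z_i|\ge cr^{p-\tau}$ for all $i$. Put $X_{k+1}=\emptyset$.

In case (F), take pieces of level $M_0$ in the $M_0+1$ coordinates. The factor $\delta/r$ in Lemma 2 compensates for $\varepsilon_{M_0}$, so slopes up to $r^{p-\tau}$ are admissible. Solving $M_0$ homogeneous equations gives an invisible sum whose gradient $g$ has $\|g\|_\infty=r^{p-\tau}$.

This gradient is supported on $M_0+1$ coordinates, and all minors of $H^{-1}$ of that order are bounded away from zero. Hence at most $M_0$ entries of $H^{-1}g$ have modulus below $c\|g\|$. Let $X_{k+1}$ be the set of their indices. Adding a suitable multiple gives $|x_i^{k+1}-z_i|\ge cr^{p-\tau}$ outside $X_{k+1}$.

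*Move 2: preventing cancellation at the next stage.* Suppose that $M_0+1$ of the $(k+1)$-regular coordinates satisfy $|x_i^{k+1}-z_i|\ge\bar r^{3/4}$. Then we do nothing, and (F) will hold at the next stage.

Otherwise, consider sums of pieces of level $M$ in the $k$-regular coordinates, invisible at $x^0,\dots,x^k$. Slopes up to $\bar r$ are admissible. The vectors $-H^{-1}g$ arising from these sums span a subspace $U$ of codimension at most $M+(M+1)M_0$. A largest minor of an orthonormal basis of $U$ selects $\dim U$ coordinates onto which $U$ projects with bounded inverse.

Since $n\ge(M+1)(3M_0+2)$, the selected coordinates include a set $G$ of $M+1$ that are $(k+1)$-regular and satisfy

$$\bar r\le|x_l^{k+1}-z_l|<\bar r^{3/4}.$$

For $l\in G$, construct the piece of level $M$ for the points up to $x^{k+1}$. Scale it to a function $h_l$ with

$$\sigma h_l'(z_l)=\gamma\,(z_l-x_l^{k+1}),\qquad\gamma=\bar r^{\,p-1-3\tau}.$$

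By Lemma 2 this multiple is admissible at stage $k+1$. In Lemma 1(d) we have $\rho_1\ge r\ge\bar r^{0.56}$. It follows that $h_l''=\gamma(1+o(1))$ within distance $O(\bar r^{1+\tau})$ of $z_l$.

There are $M+1$ functions $h_l$ and $M$ equations. So we can choose $h^*=\sum_{l\in G}\theta_lh_l(x_l)$ invisible at $x^0,\dots,x^{k+1}$, with $\max|\theta_l|=\theta_{l^*}=1$. We reserve $h^*$ for the next stage.

Using $U$, we can now move $z$ by a vector $v$ of norm $O(\bar r^{1+\tau})$ such that

$$v_{l^*}=t\bar r^{1+\tau}(1+o(1)),\qquad v_l=o(\bar r^{1+\tau})\quad(l\in G,\ l\ne l^*).$$

With $H$ held fixed, this changes $(H^{-1}\nabla h^*(z))_i$ by

$$t\gamma\bar r^{1+\tau}(H^{-1})_{il^*}(1+o(1)).$$

We choose $t$ by the selection rule. All entries of $H^{-1}\nabla h^*(z)$ then have modulus at least $c\bar r^{\,p-2\tau}$, while $\|\nabla h^*(z)\|=O(\gamma\bar r^{3/4})$.

*Move 3: the exceptional coordinates.* This is needed only in case (F). Take a piece of level $0$ in one of the coordinates supplied by (F). It is invisible by itself. The slope $\bar r^{\,p-1/4-4\tau}$ is admissible by the last part of Lemma 2, since $p_D\le s$ and our choices of $p$ and $\tau$ give

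$$p(p-\tfrac14-4\tau)>p_D^2-\tfrac s4+\varepsilon_M+2\tau.$$

All entries of $H^{-1}$ are bounded away from zero. Adding a suitable multiple therefore gives

$$|x_i^{k+1}-z_i|\ge c\bar r^{\,p-1/4-4\tau}\qquad(i\in X_{k+1}).$$

It remains to close the induction. Moves 2 and 3 have size $o(\bar r)$, and all moves in later stages total $O(\bar r^{\,p-1/4-3\tau})$. These are negligible compared with the distances obtained before them, so (13) holds permanently.

For (14), Lemma 1(d) shows that every function added at stage $j$ has second derivatives $O(r_j^{p-1-3\tau})$ along its own move and all later moves. For $h^*$ this is the estimate $h_l''=O(\gamma)$. The other functions have slopes at most $r_j^{p-\tau}$, with $\delta\ge r_j$. Third derivatives of the accumulated function are bounded, so the motion of $z$ contributes less. Since $(p-1-3\tau)/p>0.4$, (14) follows.

Finally, Move 3 and the changes of $H$ alter $H^{-1}\nabla h^*(z)$ by

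$$O(\gamma\bar r^{1.5}+\gamma\bar r^{0.75+0.4})=o(\bar r^{\,p-2\tau}).$$

So (N) holds at stage $k+1$ whenever $h^*$ was prepared.

By (13), the limit function has $\|x^k-x^*\|\ge r_k$ for every $k$. Recalling the values of $p$ and $M$, we obtain

**Theorem 4.** *For each $s\ge2$ there are $C,c,n_0>0$ with the following property. If $n\ge n_0$, no minor of $A$ vanishes, and $2s-1\le D\le\infty$, then $\omega_D(A)\le p_D+Ce^{-cn}$.* □

For $s=2$, equation (2) gives $2-p_D=p_D^{-D}\asymp2^{-D}$. Combining this with the four theorems, and taking $m=n$ or $m\to\infty$ in Theorem 1, we have

**Corollary.** *Let evaluations return values and gradients, and let $n\to\infty$. Then:*

| Matrix $A$ | $\omega_\infty(A)$ | Least $D$ with $\omega_D(A)\ge2$ |
|---|---|---|
| Diagonal | $2+\Theta(1/n)$ | $\log_2n+O(1)$ |
| No vanishing minor | $2+e^{-\Theta(n)}$ | $\Theta(n)$, and at most $n+2$ |

## Summary and Conclusion

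For sufficiently smooth functions of the form (1), quadratic convergence from first order information, the aim of [1], is attainable in every dimension. Setting $n=1$ in (3) recovers the indicial equation of [1], and its two-point rate $s$ becomes an $(n+1)$-point rate.

The higher rates given in [1] for $m\ge2$ exceed $s$ by a fixed amount. By Theorem 3, no deterministic algorithm can guarantee them for large $n$, even on separable $C^\infty$ functions.

The one-dimensional ingredients come from Traub [9] and Tamir [8]. Function values enter multivariate models in the work of Davidon [4] and of Zhang, Deng and Chen [11]. Griewank and Toint [5] exploit separable structure by updating each element separately. The importance of the position of the interpolation points is classical [6, 7, 10].

The construction of one function by corrections that preserve earlier answers goes back to Brent, Winograd and Wolfe [2]. Colbrook [3] recently used it in his proof of the Kung–Traub conjecture. The vertex argument of Section 5 is a standard device of linear programming. We know of no earlier bounds on the rate gained from a value shared by several unknown components.

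The restriction $s\le5$ in Theorem 2 comes from (10), whose discriminant is $s^2-6s+1$. For $s\ge6$ its solution stays negative, so our burst never recovers its cost. We do not know whether another algorithm gains $c/n$ in that range.

We have not determined the sharp constants in the Corollary, and Theorem 4 does not cover matrices with zero entries. All results assume exact arithmetic and count evaluations only.
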